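\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}_{\sigma}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lone}{\mathcal{L}^{1}_{\sigma}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Rigidity of one-layer neural networks]{Rigidity of one-layer neural networks and the number of summands in the decomposition of the integral RKBS}
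\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Shin and Kang wrote the integral RKBS as a sum of spaces $\Lone(\mu_i)$ over a maximal singular family. We ask how many of these summands are needed. Let the input dimension be at least two, let the weights range over the unit ball of any norm, and let the biases range over any compact set. For every continuous activation that is not polynomial on the relevant intervals, we find a Cantor set of neurons on which no network can be compressed: every other representation of the same function puts at least as much mass on each set of directions. Hence continuum many summands are needed, and the space is nonseparable. In contrast, we give an entire non-polynomial activation for which one summand is the whole space. This happens in dimension one, and in every dimension when the weight and the bias range jointly over a Euclidean ball.
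\end{abstract}
\maketitle

\section{Introduction}
A one-layer neural network of infinite width is a function
\[
(A\mu)(x)=\int_\Omega g(\theta\cdot x-b)\,d\mu(\theta,b),
\]
where $g$ is the activation and $\mu$ is a signed measure on a compact parameter space $\Omega$. Normed by the least total variation of a representing measure, these functions form the space $\mathcal F_1$ of \citet{bach}. It is also the integral reproducing kernel Banach space (RKBS) $\F$ of \citet{bartolucci}. \citet[Theorem 4.4]{shin} proved the isometric decomposition
\begin{equation}\label{eq:SK}
\F\equiv\sum_{i\in I}\Lone(\mu_i).
\end{equation}
Here $\{\mu_i\}_{i\in I}$ is a maximal family of mutually singular probability measures on $\Omega$, and $\Lone(\mu_i)$ is the separable RKBS of networks that have a density with respect to $\mu_i$.

The corresponding sum of feature spaces is direct, so none of its terms can be left out. The sum \eqref{eq:SK} is different, because $A$ can have a large kernel. Mutually singular measures may represent the same function, and the summands overlap. For a polynomial activation they overlap so much that finitely many Dirac masses give the whole space. This leads to two questions:
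\begin{itemize}
\item[(1)] For which activations can \eqref{eq:SK} be shortened to countably many summands, or to one?
\item[(2)] Which part of the mutual singularity of measures can still be seen in the functions that they represent?
\end{itemize}

We answer the second question first. Suppose that the input dimension $d$ is at least two and that $\Omega=K\times\Omega_2$, where $K$ is the unit ball of a norm and $\Omega_2\subset\R$ is compact. Call a measure \emph{rigid} if every measure representing the same function puts at least as much mass on every set of weight directions. We prove that, unless $g$ is polynomial on the relevant intervals, there are a bias $b_*$ and a Cantor set $E\subset\partial K$ such that every measure on $E\times\{b_*\}$ is rigid (Theorem \ref{thm:cantor}). In particular, $A$ is an isometry on these measures. No regularity of $g$ is assumed beyond continuity. For Euclidean balls, $E$ can be any Borel subset of the sphere without antipodal pairs (Theorem \ref{thm:ball}).

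This answers the first question: either $\F$ is a finite-dimensional space of polynomials, or continuum many summands are needed even to obtain a dense subspace (Theorem \ref{thm:count}). In the second case the finite networks are not norm dense in $\F$, and neither is any reproducing kernel Hilbert space (RKHS) contained in it.

The dichotomy depends on the geometry of $\Omega$. For the entire function
\[
g(t)=\sum_{j\ge1}j^{-j^2}e^{j^2t}\cos(j^2t)
\]
and $\Omega=\{|\theta|^2+b^2\le1\}$, the space $\F$ is infinite-dimensional and equals the single summand given by Lebesgue measure, in every dimension. A single summand also suffices when $d=1$ and $\Omega$ is a square (Theorem \ref{thm:one}). Thus neither the product structure nor the condition $d\ge2$ can be dropped.

\subsection{Related Work}
\citet{spek} wrote $\F$ as the union of all the spaces $\Lone(\pi)$ and identified a predual. For unrestricted parameters, \citet{siegel} deduced from the theorem of \citet{leshno} that the variation space is finite-dimensional exactly when the activation is a polynomial. For ReLU, \citet{ew} observed that the Barron space is in general not separable. For ReLU and its powers on all of $\R^d$, the Radon transform recovers the representing measure up to a symmetry \citep{ongie,parhi,bartolucci}. On bounded domains this fails already for ReLU \citep{domingo}, and \citet{sonoda} describe infinite-dimensional null spaces for general activations. More recently, \citet{shmalo} bounded the coefficients of a finite ReLU network by its Lipschitz constant, and \citet{delgrande} used dual certificates to study uniqueness for ReLU networks on finite data. These recovery results use the specific form of the activation. To our knowledge, it was not known whether nonseparability holds for general non-polynomial activations, or whether it can fail. Theorems \ref{thm:cantor} and \ref{thm:one} address both points, and the first does not require a description of $\ker A$.

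Several of our tools are borrowed. Proving that a measure has minimal norm by means of a dual certificate is standard in super-resolution \citep{candes}. Separating directions by homogeneous differential operators is classical for ridge functions \citep{linpinkus}; see \citet{bideng} for a recent quantitative use. The Cantor set is built in the same way as the Kronecker sets in \citet[\S5.2]{rudin}. Lemma \ref{lem:muntz} is a coefficient estimate of M\"untz type, in the tradition of \citet{clarkson} and \citet{luxemburg}, and the idea that such estimates concentrate the norm at an endpoint comes from that theory. The main new step is to move the maximum of a certificate, by translations and dilations of the input, to $\partial K$ and to a finite set of biases fixed in advance.

\subsection{Organization}
Section 2 fixes the notation and states two results from harmonic analysis. Section 3 introduces rigid measures and reduces their construction to that of peak functions. Section 4 contains the three main theorems. In Section 5 we count the summands, and we show that regularized learning recovers the directions of a rigid network.

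\section{Preliminaries and notations}
Throughout, $g:\R\to\R$ is continuous, $\X\subset\R^d$ is a non-empty compact set that is the closure of its interior, and $\Omega\subset\R^d\times\R$ is compact. For $w=(\theta,b)$ we put $\sigma(x,w)=g(\theta\cdot x-b)$ and call $\sigma_w=\sigma(\cdot,w)$ a neuron. We write $|\cdot|$ for the Euclidean norm, $\M(\Omega)$ for the real Borel measures with the total variation norm, $P(\Omega)$ for the probability measures, and $\mathfrak c$ for the cardinality of $\R$. The symbol $\equiv$ means equality of sets and of norms. The positive constants $C,c$ may change from line to line.

\subsection{The integral RKBS and its summands}
For $\mu\in\M(\Omega)$ and $\rho\in\M(\X)$, let
\[
(A\mu)(x)=\int_\Omega\sigma(x,w)\,d\mu(w),\qquad (A^*\rho)(w)=\int_\X\sigma(x,w)\,d\rho(x).
\]
The Banach space $\F=\F(\X,\Omega)\subset C(\X)$ is the image of $A$, with $\|f\|_{\F}=\inf\{\|\mu\|:A\mu=f\}$. For $\pi\in P(\Omega)$, the space $\Lone(\pi)$ is the image of $L^1(\pi)$ under $h\mapsto A(h\pi)$, with the quotient norm. For any family $\{\mu_i\}_{i\in I}$ in $P(\Omega)$, the sum $\sum_{i\in I}\Lone(\mu_i)$ consists of the functions $\sum_if_i$ with $\sum_i\|f_i\|_{\Lone(\mu_i)}<\infty$. Each of them has the form $A\mu$, where $\mu=\sum_ih_i\mu_i$ is a norm convergent series with countably many non-zero terms.

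Let $\G$ be the closed linear span of $\{\sigma(x,\cdot):x\in\X\}$ in $C(\Omega)$. Its annihilator is $\ker A$. By the Hahn--Banach theorem, for $h\in C(\Omega)$,
\begin{equation}\label{eq:G}
h\in\G\iff\int h\,d\mu=0\ \text{ for all }\mu\in\ker A.
\end{equation}
In particular, $A^*\rho\in\G$ for every $\rho$. A function $f\in C(\X)$ belongs to $\F$ exactly when the supremum below is finite, and then
\begin{equation}\label{eq:dual}
\|f\|_{\F}=\sup\Big\{\Big|\int f\,d\rho\Big|:\rho\in\M(\X),\ \|A^*\rho\|_\infty\le1\Big\}
\end{equation}
\citep[compare][]{spek}. Indeed, Fubini's theorem gives the inequality $\ge$. If the supremum is finite, then $A^*\rho\mapsto\int f\,d\rho$ is a well-defined bounded functional. It extends to a measure $\mu$ of the same norm, and $\rho=\delta_x$ gives $f=A\mu$.

\subsection{Review of two integral transforms}
The first result is one half of the Bros--Iagolnitzer characterization of analyticity.

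\begin{theorem}[{\citealp[Theorem V.2.4]{bch}}]\label{thm:fbi}
Let $u$ be a continuous function on $\R$ with compact support. Suppose that there are $C,c>0$ such that
\[
\Big|\int_\R u(y)\,e^{i\xi(\tau-y)-|\xi|(\tau-y)^2}\,dy\Big|\le Ce^{-c|\xi|}
\]
for all $\xi\in\R$ and all $\tau$ in a neighborhood of $\tau_0$. Then $u$ is real analytic near $\tau_0$.
\end{theorem}

The second combines the range theorem and the support theorem for the Radon transform.

\begin{theorem}[{\citealp[Chapter I, Theorems 2.4 and 2.6]{helgason}}]\label{thm:radon}
Let $d\ge2$. Let $\Psi\in C^\infty(S^{d-1}\times\R)$ satisfy $\Psi(-\omega,-t)=\Psi(\omega,t)$ and vanish for $|t|\ge a$. Suppose that, for each integer $m\ge0$, the function $\omega\mapsto\int\Psi(\omega,t)t^m\,dt$ is the restriction of a homogeneous polynomial of degree $m$, possibly zero. Then there is $\phi\in C^\infty(\R^d)$, supported in $\{|x|\le a\}$, whose integral over each hyperplane $\{\omega\cdot x=t\}$ is $\Psi(\omega,t)$.
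\end{theorem}

\section{Rigid measures}
In this section and in Sections 4.1, 4.2 and 5, we assume that
\[
d\ge2,\qquad\Omega=K\times\Omega_2,
\]
where $K$ is the closed unit ball of a norm on $\R^d$ and $\Omega_2\subset\R$ is non-empty and compact. The dual norm is $\|x\|_*=\max_{\theta\in K}\theta\cdot x$.

\subsection{Definition of rigidity}
Let $\PP$ be the space of lines through the origin of $\R^d$, and let $[\theta]$ be the line through $\theta\ne0$. The angle $\angle(\theta,\theta')\in[0,\pi/2]$ between $[\theta]$ and $[\theta']$ is a metric on $\PP$. We use the conventions $\angle(0,\theta')=\pi/2$ and $u([0])=0$ for $u\in C(\PP)$.

\begin{definition}
The \textbf{directional marginal} of $\mu\in\M(\Omega)$ is the positive measure on $\PP$ given by
\[
\mu^\flat(B)=|\mu|\big(\{(\theta,b):\theta\neq0,\ [\theta]\in B\}\big).
\]
A measure $\nu\in\M(\Omega)$ is \textbf{rigid} if $|\nu|(\{\theta=0\})=0$ and $\mu^\flat\ge\nu^\flat$ for every $\mu\in\M(\Omega)$ with $A\mu=A\nu$.
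\end{definition}

\begin{lemma}\label{lem:rigid}
\leavevmode
\begin{enumerate}
\item If $\nu$ is rigid and $\mu^\flat\perp\nu^\flat$, then $\|A\nu-A\mu\|_{\F}\ge\|\nu\|$. In particular, $\|A\nu\|_{\F}=\|\nu\|$.
\item If $\nu$ is rigid and $\mu_i^\flat\perp\nu^\flat$ for all $i\in I$, then the distance in $\F$ from $A\nu$ to $\sum_{i\in I}\Lone(\mu_i)$ is $\|\nu\|$.
\item A norm limit of rigid measures is rigid.
\end{enumerate}
\end{lemma}
\begin{proof}
If $A\mu'=A\nu-A\mu$, then $\nu^\flat\le(\mu+\mu')^\flat\le\mu^\flat+\mu'^\flat$. Evaluating this on a $\mu^\flat$-null set that carries $\nu^\flat$ gives $\|\nu\|\le\|\mu'\|$, which proves (1). For (2), note that every countable sum $\mu=\sum_ih_i\mu_i$ satisfies $\mu^\flat\perp\nu^\flat$. For (3), let $\nu_n\to\nu$ with $\nu_n$ rigid, and let $A\mu=A\nu$. Then $A(\mu+\nu_n-\nu)=A\nu_n$, so $\nu_n^\flat\le\mu^\flat+(\nu_n-\nu)^\flat$. Now let $n\to\infty$.
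\end{proof}

We will establish rigidity by constructing certificates in $\G$ that are controlled in every direction.

\begin{lemma}\label{lem:criterion}
Let $b_*\in\Omega_2$, and let $E\subset\partial K$ be compact with $E\cap(-E)=\emptyset$. Suppose that for all $u\in C(\PP)$ and $\eps>0$ there is $H\in\G$ such that
\begin{equation}\label{eq:cert}
|H(\theta,b)|\le|u([\theta])|+\eps\ \text{ on }\Omega,\qquad |H(\theta,b_*)-u([\theta])|\le\eps\ \text{ for }\theta\in E.
\end{equation}
Then every measure on $E\times\{b_*\}$ is rigid.
\end{lemma}
\begin{proof}
Let $\nu$ be such a measure, and let $A\mu=A\nu$. By \eqref{eq:G}, $\int H\,d\nu=\int H\,d\mu$. Letting $\eps\to0$, we obtain
\[
\Big|\int u([\theta])\,d\nu\Big|\le\int|u|\,d\mu^\flat\qquad\text{for all }u\in C(\PP).
\]
So the image of $\nu$ on $\PP$ has total variation measure at most $\mu^\flat$. That total variation measure is $\nu^\flat$, because $\theta\mapsto[\theta]$ is injective on $E$.
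\end{proof}

\subsection{Peak functions}
\begin{definition}
Let $0<\eps<1$ and $(\theta_0,b_0)\in\partial K\times\Omega_2$. An \textbf{$\eps$-peak at $(\theta_0,b_0)$} is a function $h\in\G$ such that
\[
\|h\|_\infty=h(\theta_0,b_0)=1,\qquad |h(\theta,b)|\le\eps\ \text{ whenever }\angle(\theta,\theta_0)\ge\eps.
\]
For $b\in\Omega_2$, let $Y_b$ be the set of $\theta\in\partial K$ such that, for every $\eps\in(0,1)$, there is an $\eps$-peak at some $(\theta',b)$ with $|\theta'-\theta|<\eps$.
\end{definition}

An $\eps$-peak is also an $\eps'$-peak for $\eps<\eps'<1$. It follows that $Y_b$ is closed.

\begin{proposition}\label{prop:peaks}
Suppose that $Y_{b_*}$ has non-empty interior in $\partial K$. Then there is a Cantor set $E\subset\partial K$ with $E\cap(-E)=\emptyset$ such that every measure on $E\times\{b_*\}$ is rigid.
\end{proposition}
\begin{proof}
By a cap we mean the intersection of $\partial K$ with a closed Euclidean ball of positive radius centered on $\partial K$. Let $\mathcal C_0$ consist of one cap that lies in $Y_{b_*}$ and contains no antipodal pair. We construct families $\mathcal C_n$ of $2^n$ disjoint caps by induction.

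Since $d\ge2$, we can choose two distinct points in the relative interior of each cap of $\mathcal C_{n-1}$. These $2^n$ points have distinct directions. Take $0<\eps_n\le4^{-n}$ such that their mutual angles exceed $4\eps_n$. The points belong to $Y_{b_*}$. So we can move them slightly, within the relative interiors of their caps, to points $\theta_1,\dots,\theta_{2^n}$ whose mutual angles exceed $2\eps_n$ and such that there is an $\eps_n$-peak $h_i$ at each $(\theta_i,b_*)$. Let $\mathcal C_n$ consist of caps centered at the $\theta_i$ and contained in their parent caps. We take them of diameter at most $2^{-n}$, and so small that on the $i$-th cap
\[
\angle(\theta,\theta_i)<\eps_n\quad\text{and}\quad h_i(\theta,b_*)\ge1-\eps_n.
\]
These caps are disjoint, and $E=\bigcap_n\bigcup\mathcal C_n$ is a Cantor set without antipodal pairs.

Let $u\in C(\PP)$ have modulus of continuity $m_u$. Using the points and peaks of stage $n$, put $H=\sum_iu([\theta_i])h_i$. At each $(\theta,b)\in\Omega$, at most one index satisfies $\angle(\theta,\theta_i)<\eps_n$, and $|h_i(\theta,b)|\le\eps_n$ for all other indices. Hence \eqref{eq:cert} holds with $\eps=m_u(\eps_n)+2^n\eps_n\|u\|_\infty$. This tends to zero, so Lemma \ref{lem:criterion} applies.
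\end{proof}

\section{Main Results}

\subsection{A rigid Cantor set for every non-polynomial activation}
Put
\[
a=\max_{x\in\X}\|x\|_*>0,\qquad J=(-a,a)-\Omega_2.
\]
All the values $\theta\cdot x-b$ lie in $\overline J$. We say that $g$ is \textbf{degenerate} if, for each $b\in\Omega_2$, it agrees with a polynomial on $(-a,a)-b$. When $\Omega_2$ is an interval, this means that $g$ is a polynomial on $J$.

\begin{theorem}\label{thm:cantor}
Suppose that $g$ is not degenerate. Then there are $b_*\in\Omega_2$ and a Cantor set $E\subset\partial K$ with $E\cap(-E)=\emptyset$ such that every measure on $E\times\{b_*\}$ is rigid. In particular,
\[
\Big\|x\mapsto\int_Eg(\theta\cdot x-b_*)\,d\nu(\theta)\Big\|_{\F}=\|\nu\|\qquad\text{for all }\nu\in\M(E).
\]
\end{theorem}

Proposition \ref{prop:peaks} requires all the peaks to have exactly the same bias, while the bias at which a certificate is largest usually drifts as the certificate becomes sharper. The following elementary lemma lets us restrict this bias to a finite set.

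\begin{lemma}\label{lem:finite}
For every $\ell>0$ there is a finite set $F\subset\Omega_2$ such that $U-\Omega_2=U-F$ for every closed interval $U$ of length at least $\ell$.
\end{lemma}
\begin{proof}
Let $F$ consist of the least and the greatest points of the non-empty sets $\Omega_2\cap[n\ell,(n+1)\ell]$, $n\in\mathbb Z$. Each $b\in\Omega_2$ lies between two points $b',b''\in F$ with $|b'-b''|\le\ell$. Then $U-b\subset(U-b')\cup(U-b'')$.
\end{proof}

We treat analytic and non-analytic activations separately.

\begin{lemma}\label{lem:analytic}
Suppose that $g$ is real analytic on $J$ and not degenerate. Then there is $b_*\in\Omega_2$ such that an $\eps$-peak at $(\theta_0,b_*)$ exists for all $\theta_0\in\partial K$ and all $\eps\in(0,1)$.
\end{lemma}
\begin{proof}
The open convex set $D=\{\|x\|_*<a\}$ contains the interior of $\X$. If $\mu\in\ker A$, the function $x\mapsto\int g(\theta\cdot x-b)\,d\mu$ is real analytic on $D$ and vanishes on an open subset, so it vanishes on $D$. Differentiating it and using \eqref{eq:G}, we see that the function
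\begin{equation}\label{eq:deriv}
(\theta,b)\mapsto Q(\theta)\,g^{(k)}(\theta\cdot x-b)
\end{equation}
belongs to $\G$ for every $x\in D$ and every homogeneous polynomial $Q$ of degree $k$.

Let $Z=[-a/2,a/2]-\Omega_2$, and take $F$ from Lemma \ref{lem:finite} with $\ell=a$. For each even $k$, let $t_k$ maximize $|g^{(k)}|$ on $Z$. The maximum is positive, since $g$ is analytic and not degenerate. Write $t_k=s_k-b_k$ with $|s_k|\le a/2$ and $b_k\in F$. There is $b_*$ such that $b_k=b_*$ for infinitely many even $k$.

Given $\theta_0\in\partial K$, choose $v$ with $\|v\|_*=v\cdot\theta_0=1$. Put
\[
q(\theta)=(v\cdot\theta)^2-c\,|\theta-(v\cdot\theta)\theta_0|^2,
\]
where $c>0$ is so small that the subtracted term is at most $1/2$ on $K$. Then $q(\pm\theta_0)=1$ and $|q|<1$ on the rest of $K$. For even $k$ with $b_k=b_*$, the function
\[
h(\theta,b)=q(\theta)^{k/2}\,\frac{g^{(k)}(s_k\,v\cdot\theta-b)}{g^{(k)}(t_k)}
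\]
has the form \eqref{eq:deriv} with $x=s_kv$. It satisfies $h(\theta_0,b_*)=1$ and $|h|\le|q|^{k/2}$. The set $\{\theta\in K:\angle(\theta,\theta_0)\ge\eps\}$ is compact, so $h$ is an $\eps$-peak when $k$ is large.
\end{proof}

\begin{lemma}\label{lem:nonanalytic}
Suppose that $g$ is not real analytic on $J$. Then $Y_{b_*}$ has non-empty interior in $\partial K$ for some $b_*\in\Omega_2$.
\end{lemma}
\begin{proof}
\emph{Step 1: Choice of a singularity.}
Changing $g$ outside $\overline J$ does not change $\sigma$, so we may assume that $g$ has compact support. Let $\Sigma$ be the compact set of points near which $g$ is not real analytic. Since $\Sigma$ meets $J$,
\[
a_0:=\min\{|t+b|:t\in\Sigma,\ b\in\Omega_2\}<a.
\]
Let the minimum be attained at $(t_0,b_0)$. Choose an interior point $x_0$ of $\X$ with $\|x_0\|_*>a_0$, and $\delta>0$ with $\{|x-x_0|\le2\delta\}\subset\X$. Put
\[
S=\{|x-x_0|\le\delta\},\qquad\kappa=\tfrac{\delta}{2}\min_{\theta\in\partial K}|\theta|,\qquad W=\{\theta\in\partial K:|\theta\cdot x_0-(t_0+b_0)|<\kappa\}.
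\]
The set $W$ is open in $\partial K$. It is non-empty, because $\partial K$ is connected and $\theta\cdot x_0$ takes the values $\pm\|x_0\|_*$ on it. We have
\begin{equation}\label{eq:reach}
\theta\cdot S\supset t_0+b_0+[-\kappa,\kappa]\qquad\text{for }\theta\in W.
\end{equation}
Take $F$ from Lemma \ref{lem:finite} with $\ell=2\kappa$. By the minimality of $a_0$, the compact set
\[
Z=\{p-b:|p|\le a_0-\kappa,\ b\in\Omega_2\},
\]
which may be empty, is disjoint from $\Sigma$.

Fix $\theta_1\in W$ and put $\omega=\theta_1/|\theta_1|$. Let $\eps\in(0,1/2)$ be so small that every $\theta\in\partial K$ with $\angle(\theta,\omega)<\eps$ lies in $W\cup(-W)$. We will find a $2\eps$-peak at a point $(\theta',b')$ with $\angle(\theta',\omega)<\eps$ and $b'\in F$.

\emph{Step 2: Wave packets.}
For real $N\ge1$, $\eta\in K$ and $t\in\R$, define
\[
T_N(\eta,t)=\Big(\frac N\pi\Big)^{d/2}\int_{|y|\le\delta}g(t+\eta\cdot y)\,e^{-iN\omega\cdot y-N|y|^2}\,dy.
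\]
For $s\in S$, $\lambda\in[0,1]$ and $|y|\le\delta$, the point $s+\lambda y$ lies in $\X$. Hence the real and imaginary parts of
\begin{equation}\label{eq:packet}
H_{s,\lambda}(\theta,b)=T_N(\lambda\theta,\ \theta\cdot s-b)
\end{equation}
belong to $\G$. We claim that there are $C_1,c_1>0$, independent of $N$, $\eta$ and $t$, such that
\begin{equation}\label{eq:small}
|T_N(\eta,t)|\le C_1e^{-c_1N}\qquad\text{if }\ \angle(\eta,\omega)\ge\eps\ \text{ or }\ t\in Z.
\end{equation}
Write $\eta=|\eta|e$ with $|e|=1$, taking $e\perp\omega$ if $\eta=0$, and put $\xi=e\cdot\omega$. Extend the integral to $\R^d$ and integrate over $e^\perp$. This gives, uniformly in $\eta$ and $t$,
\begin{equation}\label{eq:oneD}
T_N(\eta,t)=e^{-N(1-\xi^2)/4}\Big(\frac N\pi\Big)^{1/2}\int_\R g(t+|\eta|y)\,e^{-iN\xi y-Ny^2}\,dy+O\big(e^{-N\delta^2/2}\big).
\end{equation}
If $\angle(\eta,\omega)\ge\eps$, then $1-\xi^2\ge\sin^2\eps$ and \eqref{eq:small} follows.

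Now let $\angle(\eta,\omega)<\eps$ and $t\in Z$, so that $|\xi|\ge1/2$. The function $g$ has a bounded holomorphic extension to a complex neighborhood of $Z$. Choose $r_0\in(0,1/4]$ such that this neighborhood contains $t+|\eta|y$ for all $t\in Z$, $\eta\in K$ and complex $|y|\le r_0$. In \eqref{eq:oneD}, replace the segment $[-r_0,r_0]$ by the path
\[
y=p-i\sgn(\xi)\,q,\qquad -r_0\le p\le r_0,\quad q=r_0-|p|.
\]
Since $|\xi|q\ge2q^2$, on this path we have
\[
\re(-i\xi y-y^2)=-|\xi|q-p^2+q^2\le-p^2-q^2\le-r_0^2/2.
\]
The real half-lines $|y|\ge r_0$ also make an exponentially small contribution. This proves \eqref{eq:small}.

\emph{Step 3: A lower bound.}
Let $M_N$ be the maximum of $|H_{s,\lambda}(\theta,b)|$ over $(\theta,b,s,\lambda)\in K\times\Omega_2\times S\times[0,1]$. Taking $(\theta,b,\lambda)=(\theta_1,b_0,1)$ and using \eqref{eq:reach}, we get
\[
M_N\ge\sup_{|t-t_0|\le\kappa}|T_N(\theta_1,t)|.
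\]
For $\eta=\theta_1$ we have $\xi=1$. The integral in \eqref{eq:oneD} is then the transform in Theorem \ref{thm:fbi} of $u(y)=g(|\theta_1|y)$, at the point $\tau=t/|\theta_1|$ and the frequency $N$. The frequency $-N$ gives its complex conjugate, and the transform is bounded. If $M_N$ decayed exponentially, Theorem \ref{thm:fbi} would therefore give $t_0\notin\Sigma$. So we can fix $N$ with
\begin{equation}\label{eq:large}
\eps M_N>C_1e^{-c_1N}.
\end{equation}

\emph{Step 4: Moving the maximum.}
Let $M_N$ be attained at $(\theta,b,s,\lambda)$. By \eqref{eq:small} and \eqref{eq:large},
\[
\lambda\theta\ne0,\qquad\angle(\theta,\omega)<\eps,\qquad|\theta\cdot s|>a_0-\kappa.
\]
Write $\theta=r\theta'$ with $\theta'\in\partial K$ and $0<r\le1$. Then $\theta'\in W\cup(-W)$. By \eqref{eq:reach}, the interval $\theta'\cdot S$ has length at least $2\kappa$ and contains a point $p$ with $|p|=\max(a_0-\kappa,0)$. Since $|p|\le|r\theta'\cdot s|$, the number $\theta\cdot s=r\theta'\cdot s$ lies between $p$ and $\theta'\cdot s$. Thus $\theta\cdot s\in\theta'\cdot S$. Lemma \ref{lem:finite} now gives $s'\in S$ and $b'\in F$ with
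\[
\theta\cdot s-b=\theta'\cdot s'-b'.
\]
By \eqref{eq:packet}, the function $H=H_{s',r\lambda}$ satisfies $H(\theta',b')=H_{s,\lambda}(\theta,b)$. So $|H|\le M_N$ on $\Omega$, with equality at $(\theta',b')$. Put
\[
h=\re\big(H/H(\theta',b')\big)\in\G.
\]
Then $\|h\|_\infty=h(\theta',b')=1$. If $\angle(\tilde\theta,\theta')\ge2\eps$, then $\angle(r\lambda\tilde\theta,\omega)\ge\eps$, and \eqref{eq:small} and \eqref{eq:large} give $|h(\tilde\theta,\cdot)|\le\eps$. Hence $h$ is a $2\eps$-peak at $(\theta',b')$.

Finally, let $\eps\to0$. The finite set $F$ depends neither on $\eps$ nor on $\theta_1$. Along a subsequence, $b'$ is constant and $\theta'$ converges to $\theta_1$ or to $-\theta_1$. As $\theta_1\in W$ was arbitrary,
\[
W\subset\bigcup_{b\in F}\big(Y_b\cup(-Y_b)\big).
\]
This is a finite union of closed sets, so one of them has non-empty interior.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cantor}]
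By Lemma \ref{lem:analytic} or Lemma \ref{lem:nonanalytic}, some $Y_{b_*}$ has non-empty interior. Apply Proposition \ref{prop:peaks} and Lemma \ref{lem:rigid}(1).
\end{proof}

\begin{remark}\label{rem:sphere}
A rigid measure stays rigid when $\Omega$ is replaced by a smaller compact set that carries it. So Theorem \ref{thm:cantor}, and likewise Theorem \ref{thm:ball} and the results of Section 5, hold for every compact $\Omega$ with $\partial K\times\Omega_2\subset\Omega\subset K\times\Omega_2$. This includes networks with normalized weights.
\end{remark}

\subsection{Rigidity in all directions on the Euclidean ball}
In the Euclidean case, the Radon transform lets us prescribe the angular profile of a certificate, and no Cantor set is needed.

\begin{theorem}\label{thm:ball}
Let $K=\{|\theta|\le1\}$ and $\X=\{|x|\le a\}$, and suppose that $g$ is not degenerate. Then there is $b_*\in\Omega_2$ such that, for every Borel set $E\subset S^{d-1}$ with $E\cap(-E)=\emptyset$, every measure carried by $E\times\{b_*\}$ is rigid.
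\end{theorem}
\begin{proof}
Choose $b_0\in\Omega_2$ and $0<a'<a$ such that $g$ is not a polynomial on $(-a',a')-b_0$. Put $\delta=a-a'$ and $Z=[-a',a']-\Omega_2$, and take $F$ from Lemma \ref{lem:finite} with $\ell=2a'$.

Let $k\ge0$. The distribution $g^{(k+1)}$ does not vanish on $(-a',a')-b_0$. Hence there is a real $\chi\in C_c^\infty(-\delta,\delta)$ for which
\[
T(r,t)=\int g(t+ry)\,\chi^{(k+1)}(y)\,dy
\]
is not identically zero on $[-1,1]\times Z$. Multiply $\chi$ by a constant so that $\max|T|=T(r_k,t_k)=1$ on this set. Since $T(0,t)=0$, we have $r_k\ne0$. Write $t_k=s_k-b_k$ with $|s_k|\le a'$ and $b_k\in F$, and put
\[
\psi_k(t)=\frac1{|r_k|}\chi^{(k+1)}\Big(\frac{t-s_k}{r_k}\Big),\qquad G_k(r,b)=\int g(rt-b)\,\psi_k(t)\,dt=T(rr_k,\ rs_k-b).
\]
Then $\psi_k\in C_c^\infty(-a,a)$, its moments of order at most $k$ vanish, and
\begin{equation}\label{eq:Gk}
|G_k|\le1\ \text{ on }[-1,1]\times\Omega_2,\qquad G_k(1,b_k)=1,\qquad G_k(0,\cdot)=0.
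\end{equation}
Choose $b_*$ such that $b_k=b_*$ for infinitely many $k$.

By Lemma \ref{lem:rigid}(3) and inner regularity, we may assume that $E$ is compact and non-empty. The continuous function
\[
\varphi(\omega)=\frac{\dist(\omega,-E)}{\dist(\omega,E)+\dist(\omega,-E)}
\]
equals $1$ on $E$ and satisfies $\varphi\ge0$ and $\varphi(\omega)+\varphi(-\omega)=1$. Given $u\in C(\PP)$ and $\eps>0$, choose a polynomial $Q$ with $|Q(\omega)-\varphi(\omega)u([\omega])|\le\eps/2$ on $S^{d-1}$. Take $k\ge\deg Q$ with $b_k=b_*$, and set
\[
\Psi(\omega,t)=Q(\omega)\psi_k(t)+Q(-\omega)\psi_k(-t).
\]
The $m$-th moment of $\Psi$ is $\big(Q(\omega)+(-1)^mQ(-\omega)\big)\int t^m\psi_k(t)\,dt$. It is zero for $m\le k$. For $m>k$, all its monomials have degree less than $m$ and of the same parity as $m$. Multiplying them by powers of $|\omega|^2$ makes it homogeneous of degree $m$.

Theorem \ref{thm:radon} therefore gives a real function $\phi$, supported in $\X$, with Radon transform $\Psi$. The function $H=A^*(\phi\,dx)\in\G$ satisfies
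\[
H(r\omega,b)=\int g(rt-b)\,\Psi(\omega,t)\,dt=Q(\omega)G_k(r,b)+Q(-\omega)G_k(-r,b)
\]
for $0\le r\le1$ and $\omega\in S^{d-1}$. By \eqref{eq:Gk} and the choice of $Q$, it satisfies \eqref{eq:cert}. Lemma \ref{lem:criterion} completes the proof.
\end{proof}

\begin{remark}
Antipodal pairs must be excluded, as an even activation with $\Omega_2=\{0\}$ shows. The bias cannot be prescribed: for $g(t)=e^t$, only $b_*=\min\Omega_2$ is possible.
\end{remark}

\subsection{An entire activation for which one summand suffices}
In this subsection,
\begin{equation}\label{eq:g}
\zeta_j=(1+i)j^2,\qquad c_j=j^{-j^2},\qquad g(t)=\re\sum_{j\ge1}c_je^{\zeta_jt}\quad(t\in\R).
\end{equation}
This function extends to an entire function. It is not a polynomial on any interval, since $g(0)>0$ and $g(t)\to0$ as $t\to-\infty$.

\begin{theorem}\label{thm:one}
Let $g$ be given by \eqref{eq:g}, and let $\pi_0$ be normalized Lebesgue measure on $\Omega$. Assume one of the following:
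\begin{enumerate}
\item[(a)] $d=1$, $\Omega=[-1,1]\times[-1,1]$ and $\pi=\frac13(\pi_0+\delta_{(1,-1)}+\delta_{(-1,-1)})$;
\item[(b)] $d\ge1$, $\Omega=\{(\theta,b):|\theta|^2+b^2\le1\}$ and $\pi=\pi_0$.
\end{enumerate}
Then $\F$ contains all polynomials, is separable, and satisfies $\F\equiv\Lone(\pi)$. Moreover, for all $f\in\F$ and $\eps>0$ there are $\alpha_n\in\R$ and $w_n\in\Omega$ with
\[
f=\sum_{n\ge1}\alpha_n\sigma_{w_n},\qquad\sum_{n\ge1}|\alpha_n|\le(1+\eps)\|f\|_{\F}.
\]
\end{theorem}

The proof rests on the following lemma, which isolates one term of the series by using only a short interval of biases.

\begin{lemma}\label{lem:muntz}
There is an absolute constant $C_0$ with the following property. If $\alpha_k\in\mathbb C$, $\sum_k|\alpha_k|<\infty$ and $u(t)=\re\sum_{k\ge1}\alpha_ke^{\zeta_kt}$ for $t\le0$, then
\[
|\alpha_j|\le\exp(C_0j^{4/3})\,\max\{|u(t)|:-6j^{-2/3}\le t\le0\}\qquad\text{for all }j\ge1.
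\]
\end{lemma}
\begin{proof}
Fix $j$, and put $\eps=j^{-2/3}$, $\tau_j=\eps j^{-2}$ and $\tau_k=\eps k^{-3/2}$ for $k\ne j$. For $n\ge j$, let $m$ be the convolution of the complex measures
\[
\delta_{-\tau_k}-e^{-\zeta\tau_k}\delta_0,\qquad k\le n,\quad\zeta\in\{\zeta_k,\overline{\zeta_k}\},\quad\zeta\ne\zeta_j.
\]
Since $\sum_kk^{-3/2}<3$, the measure $m$ is supported in $[-6\eps,0]$. Also,
\[
\|m\|\le2\prod_{k\ge1}\big(1+e^{-\eps\sqrt k}\big)^2\le\exp(C\eps^{-2}).
\]
Its Laplace transform $\hat m(z)=\int e^{zt}\,dm(t)$ is the product of the factors $e^{-z\tau_k}-e^{-\zeta\tau_k}$, so it vanishes at each of the listed exponents $\zeta$. Thus
\begin{equation}\label{eq:extract}
\Big|\int u\,dm-\tfrac12\alpha_j\hat m(\zeta_j)\Big|\le\|m\|\sum_{k>n}|\alpha_k|.
\end{equation}

We bound $|\hat m(\zeta_j)|$ from below. The factor with $\zeta=\overline{\zeta_j}$ has modulus $2e^{-\eps}\sin\eps\ge\eps/2$. Each of the two factors with index $k\ne j$ has modulus at least
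\[
\big|e^{-j^2\tau_k}-e^{-k^2\tau_k}\big|\ge e^{-j^2\tau_k}\big(1-e^{-\tau_k|k^2-j^2|}\big),\qquad\text{where }\ \tau_k|k^2-j^2|\ge\frac{\eps|k-j|}{\sqrt k}.
\]
The function $L(s)=-\log(1-e^{-s})$ is decreasing, and $\int_0^\infty(1+s)L(s)\,ds<\infty$. Separating $k\le2j$ from $k>2j$, we get
\[
\sum_{k\ne j}L\Big(\frac{\eps|k-j|}{\sqrt k}\Big)\le2\sum_{l\ge1}L\Big(\frac{\eps l}{\sqrt{2j}}\Big)+\sum_{k\ge1}L\Big(\frac{\eps\sqrt k}2\Big)\le C\Big(\frac{\sqrt j}\eps+\frac1{\eps^2}\Big).
\]
Moreover $2\sum_kj^2\tau_k\le6\eps j^2$. All of $\eps j^2$, $\sqrt j/\eps$ and $\eps^{-2}$ are at most $j^{4/3}$. Hence $\|m\|$ and $1/|\hat m(\zeta_j)|$ are at most $\exp(Cj^{4/3})$, uniformly in $n$. Let $n\to\infty$ in \eqref{eq:extract}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
In both cases $\Omega=\{|\theta|\le1,\ |b|\le\beta(|\theta|)\}$, where $\beta(r)=1$ in (a) and $\beta(r)=\sqrt{1-r^2}$ in (b). For $\rho\in\M(\X)$ and $z\in\mathbb C^d$, put $\hat\rho(z)=\int e^{z\cdot x}\,d\rho(x)$. Define the non-decreasing function
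\[
M(s)=\sup\big\{|\hat\rho((1+i)\xi)|:\ \|A^*\rho\|_\infty\le1,\ \xi\in\R^d,\ |\xi|\le s\big\}.
\]
Let $|\theta|\le r\le1$ and $\beta(r)\ge3j^{-2/3}$. For $-6j^{-2/3}\le t\le0$, the point $(\theta,-\beta(r)-t)$ lies in $\Omega$, and
\[
(A^*\rho)(\theta,-\beta(r)-t)=\re\sum_{k\ge1}c_ke^{\zeta_k\beta(r)}\hat\rho(\zeta_k\theta)\,e^{\zeta_kt}.
\]
The coefficients are absolutely summable. Lemma \ref{lem:muntz} therefore gives
\begin{equation}\label{eq:M}
\log M(rj^2)\le j^2\log j-\beta(r)j^2+C_0j^{4/3}\qquad\text{whenever }\beta(r)\ge3j^{-2/3}.
\end{equation}

\emph{Step 1: Each term of the series is norm continuous in $w$.}
Taking $r=1/2$ in \eqref{eq:M} shows that $M(s)\le C\exp(s^{3/2})$. Let $\|A^*\rho\|_\infty\le1$, and let $\omega\in\R^d$ be a unit vector. The entire function $\Phi(z)=\hat\rho(z\omega)$ has exponential type and satisfies $\Phi(\bar z)=\overline{\Phi(z)}$. Hence $|\Phi(z)|\le C\exp(|z|^{3/2})$ on the two lines $(1\pm i)\R$.

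In the sector $|\arg z|\le\pi/4$, the function $\Phi(z)\exp(-3z^{3/2})$ tends to zero at infinity. It is bounded by $C$ on the boundary, because $3\cos(3\pi/8)>1$. By the maximum principle, it is bounded by $C$ in the sector. The same argument applies to $\Phi(iz)$, $\Phi(-z)$ and $\Phi(-iz)$. So $|\Phi(z)|\le C\exp(3|z|^{3/2})$ on $\mathbb C$, with $C$ independent of $\rho$ and $\omega$. Cauchy's inequalities and \eqref{eq:dual} now show that the functions $x\mapsto(\xi\cdot x)^n$ belong to $\F$ and that, for every $R>0$,
\[
\frac1{n!}\big\|x\mapsto(\xi\cdot x)^n\big\|_{\F}\le C_R\Big(\frac{|\xi|}R\Big)^n\qquad(\xi\in\R^d,\ n\ge0).
\]
These functions span all polynomials. Expanding the exponential in its power series, we see that
\[
e_j(\theta,b):=\big(x\mapsto c_j\re e^{\zeta_j(\theta\cdot x-b)}\big)
\]
defines a norm continuous map $e_j:\Omega\to\F$. By \eqref{eq:dual},
\begin{equation}\label{eq:ej}
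\log\|e_j(\theta,b)\|_{\F}\le-j^2\log j-bj^2+\log M(|\theta|j^2).
\end{equation}

\emph{Step 2: Summing the series.}
We show that $\sum_j\|e_j\|_{\F}$ converges uniformly on each of the following subsets of $\Omega$. All estimates are for large $j$.

(i) The set $\{|\theta|\le r\}$, where $0<r<1$, in both cases. Put $k=\lceil r^{1/4}j\rceil$, so that $rj^2\le\sqrt r\,k^2$. Apply \eqref{eq:M} with $(\sqrt r,k)$ in place of $(r,j)$. This gives $\log M(rj^2)\le(\sqrt r+o(1))j^2\log j$. So the right side of \eqref{eq:ej} is at most $-(1-\sqrt r-o(1))j^2\log j$.

(ii) The set $\{b\ge-1+\eta\}$, where $0<\eta<1$, in case (a). By \eqref{eq:M} with $r=1$, the right side of \eqref{eq:ej} is at most $-\eta j^2+C_0j^{4/3}$.

(iii) The set $\{b\ge0\}$, in case (b). Put $k=j+\lceil j^{3/4}\rceil$ and $r=j^2/k^2$. Then $\beta(r)\sim2j^{-1/8}$, so \eqref{eq:M} applies to $(r,k)$. Since $k^2\log k-j^2\log j=O(j^{7/4}\log j)$, we obtain
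\[
\log M(j^2)\le k^2\log k-\beta(r)k^2+C_0k^{4/3}\le j^2\log j-j^{15/8}.
\]
So the right side of \eqref{eq:ej} is at most $-j^{15/8}$.

It follows that $w\mapsto\sigma_w=\sum_je_j(w)$ is norm continuous on each of these sets. Countably many of them cover $\Omega$ in case (b), and $\Omega\setminus\{(\pm1,-1)\}$ in case (a). Thus $w\mapsto\sigma_w$ is a bounded Borel map into $\F$ with separable range. Consequently $A\mu=\int\sigma_w\,d\mu(w)$ holds as a Bochner integral in $\F$ for every $\mu\in\M(\Omega)$.

\emph{Step 3: Conclusion.}
Let $B$ be the norm closure in $\F$ of $\{A(h\pi):\|h\|_{L^1(\pi)}\le1\}$. Each set $\Omega'$ in Step 2 is convex with non-empty interior. For $w\in\Omega'$, the Lebesgue averages of $\sigma_{w'}$ over small neighborhoods of $w$ in $\Omega'$ converge in norm to $\sigma_w$. So $\sigma_w\in B$. The two remaining neurons in case (a) lie in $B$ because their parameters are atoms of $\pi$.

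The set $B$ is closed, convex and symmetric. By the Bochner representation, it contains the unit ball of $\F$. Given $f\in\F$, we can therefore approximate $f$, then the remainder, and so on, with geometrically decreasing errors. This yields $f=A(h\pi)$ with $\|h\|_{L^1(\pi)}\le(1+\eps)\|f\|_{\F}$. Hence $\F\equiv\Lone(\pi)$, which is separable.

For the last assertion, choose $w_n\in\Omega$ such that $\{\sigma_{w_n}\}$ is norm dense in the set of all neurons. Repeat the preceding paragraph with $\sum_n2^{-n}\delta_{w_n}$ in place of $\pi$.
\end{proof}

\section{Application}
We return to the setting $d\ge2$ and $\Omega=K\times\Omega_2$.

\subsection{The number of summands}
The following theorem answers question (1). It also shows that the inclusions of RKHSs in \citet[Proposition 5.1]{shin} never have dense range, except in the degenerate case.

\begin{theorem}\label{thm:count}
The following are equivalent:
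\begin{enumerate}
\item $g$ is degenerate;
\item $\F$ is finite-dimensional;
\item $\F$ is separable;
\item $\sum_{i\in I}\Lone(\mu_i)$ is dense in $\F$ for some family in $P(\Omega)$ with $|I|<\mathfrak c$;
\item the finite linear combinations of neurons are dense in $\F$;
\item some RKHS on $\X$ is a dense subspace of $\F$.
\end{enumerate}
If $g$ is not degenerate, then every sum of fewer than $\mathfrak c$ summands is at distance $1$ from some neuron. Moreover, some $f\in\F$ of norm $1$ is at distance $1$ from the space of all series $\sum_n\alpha_n\sigma_{w_n}$ with $\sum_n|\alpha_n|<\infty$.
\end{theorem}
\begin{proof}
Assume (1). By Lemma \ref{lem:finite}, finitely many of the intervals $[-a,a]-b$ cover all the others. So the degrees of the polynomials involved are bounded, and $\F$ consists of polynomials of bounded degree. This gives (2). If (2) holds, then finitely many neurons span $\F$, and (3)--(6) follow.

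Next, (6) implies (3). An RKHS contained in $\F$ consists of continuous functions, so its kernel sections at a countable dense subset of $\X$ span a dense subspace of it. Its inclusion in $\F$ is continuous by the closed graph theorem.

Now suppose that $g$ is not degenerate, and take $E$ and $b_*$ from Theorem \ref{thm:cantor}. The neurons $\sigma_{(\theta,b_*)}$ with $\theta\in E$ are at mutual distance $2$, so (3) fails. If $|I|<\mathfrak c$, the measures $\mu_i^\flat$ have fewer than $\mathfrak c$ atoms in total. Choose $\theta\in E$ such that $[\theta]$ is not one of them. By Lemma \ref{lem:rigid}(2), the neuron $\sigma_{(\theta,b_*)}$ is at distance $1$ from the sum, so (4) fails. Finally, let $\nu$ be a non-atomic probability measure on $E\times\{b_*\}$. Then $\nu^\flat$ is non-atomic. By Lemma \ref{lem:rigid}(1), $f=A\nu$ has norm $1$ and satisfies $\|f-A\mu\|_{\F}\ge1$ for every purely atomic $\mu$. So (5) fails.
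\end{proof}

On the Euclidean ball, the summands must also account for every measure class of directions, including all the singular continuous ones.

\begin{proposition}
In the setting of Theorem \ref{thm:ball}, suppose that $\sum_{i\in I}\Lone(\mu_i)$ is dense in $\F$. Then no probability measure on $\PP$ is singular to all the $\mu_i^\flat$.
\end{proposition}
\begin{proof}
Let $E$ be the set of unit vectors whose first non-zero coordinate is positive. The map $\theta\mapsto[\theta]$ is a Borel isomorphism from $E$ onto $\PP$. By Theorem \ref{thm:ball}, every probability measure on $\PP$ is therefore $\nu^\flat$ for some rigid $\nu$. Apply Lemma \ref{lem:rigid}(2).
\end{proof}

\subsection{Recovery of directions by general solutions}
\citet[Theorem 5.8 and Proposition 5.10]{shin} study minimizers of the regularized population risk and their relation to minimizers over measures. For a rigid target, the latter recover the distribution of directions, even when $A$ is not injective.

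\begin{proposition}
Let $\nu$ be rigid, and let $P_\X$ be a probability measure with support $\X$. For $\lambda>0$, let $\mu_\lambda$ minimize
\[
\int_\X|A\mu-A\nu|^2\,dP_\X+\lambda\|\mu\|
\]
over $\M(\Omega)$. Then $\mu_\lambda^\flat\to\nu^\flat$ in the weak* topology as $\lambda\to0$.
\end{proposition}
\begin{proof}
Minimizers exist by weak* compactness. Comparison with $\nu$ shows that $\|\mu_\lambda\|\le\|\nu\|$ and that the integral is at most $\lambda\|\nu\|$. From any sequence $\lambda\to0$, extract a subsequence along which $\mu_\lambda\to\mu$ and $|\mu_\lambda|\to m$ in the weak* topology. Then $|\mu|\le m$ and $\|m\|\le\|\nu\|$. By dominated convergence, $A\mu=A\nu$ almost everywhere, and hence everywhere on $\X$.

Rigidity gives $\nu^\flat\le\mu^\flat\le m^\flat$. Comparing total masses, we find that $m^\flat=\nu^\flat$ and $m(\{\theta=0\})=0$. For $u\in C(\PP)$, the function $u([\theta])$ is bounded and continuous $m$-almost everywhere. Therefore $\int u\,d\mu_\lambda^\flat\to\int u\,d\nu^\flat$ along the subsequence.
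\end{proof}

\section{Conclusion and Future Work}
In dimension at least two, with the weights in a norm ball and the biases in a separate compact set, every non-degenerate continuous activation has a Cantor set of neurons on which all measures are rigid. The continuum of summands in \eqref{eq:SK} is then necessary. The activation \eqref{eq:g} shows that this can fail in dimension one, and for a Euclidean ball of parameters in any dimension. We leave two questions open. The first is whether Theorem \ref{thm:ball} holds for every norm when $\X$ is a ball of the dual norm. The second is to characterize the convex parameter spaces for which every infinite-dimensional $\F$ is nonseparable.

\end{document}
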